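# The Number of Product Units in Uniform Approximation by Sum-of-Product and Sigma-Pi-Sigma Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-product neural networks (**SOPNN**) with a continuous non-polynomial activation function are known to be dense in $C(\mathbb K)$ for every compact $\mathbb K\subset\mathbb R^N$. We bound the number $M$ of product units needed for a given accuracy by a combinatorial quantity, the degeneracy of $\mathbb K$ at scale $\delta$. For Hölder classes on the $\delta$-neighborhood of $\mathbb K$, the bound is sharp up to constants for every $\mathbb K$. On sets of dimension $d$ it gives the rate $M^{-rN/((N-1)d)}$ for smoothness $r$, which is best possible for each $0<d\le N$. It also gives the exact exponent on self-similar sponges, and density with a fixed $M$ on smooth curves. For sigma-pi-sigma neural networks (**SPSNN**) with any nonconstant continuous activation function, we prove that two product units give density and that one does not.

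## 1 Introduction

Many methods of multivariate approximation, neural networks among them, build functions of several variables from univariate ones. The first question about such a method is whether it can approximate every continuous function. The next is how large the approximant must be. We study the second question for **SOPNN** and **SPSNN**, which were introduced in [11] and [10], respectively.

For an activation function $g\in C(\mathbb R)$, an **SOPNN** with $M$ product units computes

$$\sum_{m=1}^{M}\prod_{n=1}^{N}\sum_{k=1}^{K_n}c_{mnk}\,g(a_{nk}x_n+\theta_{nk}).\tag{1}$$

The main theorem of Long, Wu and Nan [12] says that these functions are dense in $C(\mathbb K)$ for every compact $\mathbb K$ exactly when $g$ is not a polynomial. Their second theorem says that for **SPSNN** the condition is that $g$ be nonconstant. Neither theorem bounds $M$.

Related work includes [2] on the density of separable networks, [3,13] on approximation by sums of products on a cube or torus, and [14,15] on ReLU networks over sets of low dimension. The closest result is due to Malykhin [13, Statement 4.2]. He showed that sums of $M$ products of arbitrary univariate functions approximate the unit ball of $C^r([0,1]^N)$ with error of exact order $M^{-r/(N-1)}$. His construction uses the product structure of the cube.

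We obtain a quantitative theorem for all the activation functions and all the compact sets allowed in [12]. It shows that the geometry of $\mathbb K$ changes the rate. For example, the exponent is $r/(N-2)$ on the unit sphere when $N\ge3$, and $r/\log_2\frac{1+\sqrt5}{2}$ on the right-angled Sierpiński triangle. For **SPSNN** we show that $M=2$ and $K_n=2$ suffice for density.

Several ideas come from earlier work. Our upper bound for arrays is a tensor analogue of the core bound for matrix completion of Bernstein, Blekherman and Sinn [4, Corollary 4.5]; see [6] for the hypergraph formulation of tensor completion. Our lower bound uses the sign counting of Warren [18] and Alon, Frankl and Rödl [1], which Malykhin applied to full grids. The idea of recovering a sum from the first nontrivial term of a product is used by Kumar [8], who showed that complex homogeneous polynomials are limits of sums of two products of complex affine forms. Related real circuits appear in [16].

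Section 2 contains the main theorem and its consequences. Section 3 treats **SPSNN** and the networks lying between the two models. Section 4 summarizes the results.

## 2 Approximation Capability of SOPNN with $M$ Product Units

Throughout, $N\ge2$, compact sets are nonempty, and distances in $\mathbb R^N$ are taken in the maximum norm $\|\cdot\|$.

**Lemma 1.** ([9]) *If $g\in C(\mathbb R)$ is not a polynomial, then the functions $g(at+\theta)$, $a,\theta\in\mathbb R$, span a dense subspace of $C(I)$ for each compact interval $I$.*

**Lemma 2.** ([18]) *Let $p_1,\dots,p_k$ be real polynomials of degree at most $B$ in $P\le k$ variables. Then $(\operatorname{sgn}p_1,\dots,\operatorname{sgn}p_k)$ takes at most $(4eBk/P)^P$ values in $\{-1,1\}^k$.*

Let $E$ be a nonempty finite subset of a product $X_1\times\dots\times X_B$, $B\ge2$, with coordinate projections $\pi_n$. A *slice* of $F\subset E$ is a nonempty set of the form $\{i\in F:i_n=t\}$. The *degeneracy* of $E$ is

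$$D(E)=\max_{\emptyset\ne F\subset E}\ \min\{|F'|:F'\text{ is a slice of }F\}.$$

It is monotone in $E$ and is unchanged by relabeling the elements of each $X_n$. We call the pairs $(n,i_n)$ the *vertices* of the point $i$.

**Lemma 3.** (i) *The vertices of the points of $E$ can be ordered so that each is the last vertex of at most $D(E)$ points. In particular, $|E|\le D(E)\sum_n|\pi_nE|$.*

(ii) $D(E)\le|E|^{1-1/B}$.

(iii) $D(E_1\cup\dots\cup E_p)\le B\sum_jD(E_j)$.

*Proof.* For (i), repeatedly delete a smallest slice of the remaining set and record the vertex that defines it. Each step deletes at most $D(E)$ points. List the unrecorded vertices first, and then the recorded ones in reverse order. The last vertex of a point is the one at which it was deleted.

Now suppose that all slices of $F$ have at least $D$ points. Then

$$|\pi_nF|\le|F|/D,\qquad n=1,\dots,B.\tag{2}$$

Hence $|F|\le(|F|/D)^B$, which gives (ii). If $F\subset\bigcup_jE_j$, then (i) and (2) give $|F\cap E_j|\le D(E_j)B|F|/D$. Summing over $j$ gives (iii). □

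An *$M$-term array* on $E$ is a vector $T\in\mathbb R^E$ of the form

$$T_i=\sum_{m=1}^M\prod_{n=1}^Bu_{mn}(i_n).$$

**Lemma 4.** (i) *If $M\ge D(E)$, then the $M$-term arrays are dense in $\mathbb R^E$.*

(ii) *If $MB(8+2\log_2B)\le D(E)$, then there is $\sigma\in\{-1,1\}^E$ such that $\max_i|T_i-\sigma_i|\ge1$ for every $M$-term array $T$.*

*Proof.* (i) Fix $y\in\mathbb R^E$ and $\varepsilon>0$. We must assign a vector $u_v=(u_{mn}(t))_{m\le M}$ to each vertex $v=(n,t)$. We do this in the order of Lemma 3(i), keeping all the chosen coordinates algebraically independent over $\mathbb Q$.

Let $i^1,\dots,i^k$ be the points whose last vertex is $v$, so that $k\le M$. Then $T_{i^j}=u_v\cdot w_j$, where $w_j$ is the coordinatewise product of the vectors already assigned to the other vertices of $i^j$.

We claim that $w_1,\dots,w_k$ are linearly independent. The determinant of $((w_j)_m)_{j,m\le k}$ is an integer polynomial in the earlier coordinates. Evaluate this polynomial with $(u_{v'})_m=1$ when $v'$ is a vertex of $i^m$, and $(u_{v'})_m=0$ otherwise. The points $i^j$ are distinct and share the vertex $v$, so the matrix becomes the identity. Thus the polynomial is nonzero, and algebraic independence proves the claim.

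We can therefore solve $u_v\cdot w_j=y_{i^j}$, $j\le k$. An arbitrarily small perturbation of the solution restores algebraic independence and leaves each of these $k$ errors below $\varepsilon$. Later choices do not affect these entries. At the end, $|T_i-y_i|<\varepsilon$ for all $i\in E$.

(ii) Choose $F\subset E$ whose slices all have at least $D(E)$ points. The entries $T_i$, $i\in F$, are polynomials of degree $B$ in $P=M\sum_n|\pi_nF|$ variables. By (2),

$$t:=|F|/P\ge t_0:=8+2\log_2B.$$

We have $4eBt_0\le110B^2<2^{t_0}$, and $2^t/t$ increases for $t\ge2$. Hence $(4eBt)^P<2^{|F|}$. By Lemma 2, some vector in $\{-1,1\}^F$ is not the sign vector of any $M$-term array. Any extension of it to $E$ has the required property. □

For a compact set $\mathbb K\subset\mathbb R^N$ and $\delta>0$, put

$$E_\delta=\{i\in\mathbb Z^N:\operatorname{dist}(\delta i,\mathbb K)<\delta\},\qquad D_\delta(\mathbb K)=D(E_\delta),$$

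and let $\mathbb K^\delta$ be the closed $\delta$-neighborhood of $\mathbb K$. A set is *$\delta$-separated* if its distinct points are at distance at least $\delta$.

For $f\in C(\mathbb K)$, let $\omega(f,\cdot)$ be its modulus of continuity on $\mathbb K$. Let $e_M(f,\mathbb K)$ be its uniform distance on $\mathbb K$ from the functions (1), where $M$ is fixed and the $K_n$ are arbitrary.

For $r>0$, let $\ell$ be the largest integer smaller than $r$. The Hölder ball $\Lambda^r$ consists of the $f\in C^\ell(\mathbb R^N)$ with $|\partial^\gamma f|\le1$ for $|\gamma|\le\ell$, and with $|\partial^\gamma f(x)-\partial^\gamma f(y)|\le\|x-y\|^{r-\ell}$ for $|\gamma|=\ell$. We write $e_M(\Lambda^r,\mathbb K)=\sup_{f\in\Lambda^r}e_M(f,\mathbb K)$.

We can now state the main result. Letting $\delta\to0$ in part (a) recovers the density assertion of [12, Theorem 1].

**Theorem 1.** *Let $g\in C(\mathbb R)$ be non-polynomial and let $r>0$. There are $c,C>0$, depending only on $N$ and $r$, such that the following hold for every compact $\mathbb K\subset\mathbb R^N$ and every $0<\delta\le1$.*

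(a) *If $M\ge D_\delta(\mathbb K)$, then $e_M(f,\mathbb K)\le\omega(f,2\delta)$ for all $f\in C(\mathbb K)$.*

(b) *If $M\ge CD_\delta(\mathbb K)$, then $e_M(\Lambda^r,\mathbb K^\delta)\le C\delta^r$.*

(c) *If $M\le cD_\delta(\mathbb K)$, then $e_M(\Lambda^r,\mathbb K^\delta)\ge c\delta^r$.*

(d) *If $Z\subset\mathbb K$ is $\delta$-separated and $M\le cD(Z)$, then $e_M(\Lambda^r,\mathbb K)\ge c\delta^r$.*

*Proof. Sufficiency: parts (a) and (b).*

Any function $\sum_{m\le M}\prod_nU_{mn}(x_n)$ with continuous $U_{mn}$ is a uniform limit, on a given compact set, of functions (1) with the same $M$. To see this, approximate each $U_{mn}$ by Lemma 1 and pool the neurons that read $x_n$, inserting zero coefficients where necessary. So it is enough to construct approximants of this form.

Fix an integer $q\ge1$. Given data $(y_j)_{j\in\mathbb Z}$, take on each interval $[j,j+1]$ the polynomial of degree at most $q$ that interpolates the data at $j,\dots,j+q$. The resulting function is continuous. It equals $\sum_jy_j\phi(t-j)$ for a fixed continuous $\phi$ vanishing outside $(-q,1)$. This scheme reproduces polynomials of degree at most $q$. Set

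$$\Phi_i(x)=\prod_{n=1}^N\phi(x_n/\delta-i_n),\qquad i\in\mathbb Z^N.$$

The sum $\sum_i|\Phi_i|$ is bounded in terms of $N$ and $q$.

Let $T$ be an $M$-term array on a finite subset of $\mathbb Z^N$. Extend each $u_{mn}$ by zero to $\mathbb Z$, which defines $T$ on all of $\mathbb Z^N$. Then

$$Q_T(x):=\sum_{i\in\mathbb Z^N}T_i\Phi_i(x)=\sum_{m=1}^M\prod_{n=1}^N\sum_{j\in\mathbb Z}u_{mn}(j)\phi(x_n/\delta-j)\tag{3}$$

has the required form.

For (a), take $q=1$. Then $\phi(t)=\max(1-|t|,0)$, and the $\Phi_i$ form a nonnegative partition of unity. For each $i\in E_\delta$ choose $z_i\in\mathbb K$ with $\|z_i-\delta i\|<\delta$. Given $\varepsilon>0$, Lemma 4(i) provides $T$ with $|T_i-f(z_i)|<\varepsilon$ on $E_\delta$. If $x\in\mathbb K$ and $\Phi_i(x)\ne0$, then $i\in E_\delta$ and $\|x-z_i\|<2\delta$. Hence $|f-Q_T|\le\omega(f,2\delta)+\varepsilon$ on $\mathbb K$, which proves (a).

For (b), take $q=\ell+1$ and $f\in\Lambda^r$. Subtracting the Taylor polynomial of degree $\ell$ at $x$, which the scheme reproduces, gives

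$$\Big|f(x)-\sum_if(\delta i)\Phi_i(x)\Big|\le C\delta^r,\qquad x\in\mathbb R^N.\tag{4}$$

If $\Phi_i$ does not vanish identically on $\mathbb K^\delta$, then $i$ belongs to

$$E'=E_\delta+\{-q-1,\dots,q+1\}^N.$$

By Lemma 3(iii), $D(E')\le N(2q+3)^ND_\delta(\mathbb K)$. When $M$ is at least this bound, Lemma 4(i) makes $T_i$ arbitrarily close to $f(\delta i)$ on $E'$. Now (3) and (4) give (b).

*Necessity: parts (c) and (d).*

For (d), take $c$ small enough for Lemma 4(ii) to apply to $Z$, and let $\sigma$ be the sign vector it provides. Fix a smooth function $\psi$ supported in $\|x\|\le1/4$ with $\psi(0)=1$, and put

$$f(x)=c\delta^r\sum_{z\in Z}\sigma_z\,\psi\big((x-z)/\delta\big).\tag{5}$$

The summands have disjoint supports, so the derivatives of order $j\le\ell+1$ are $O(c\delta^{r-j})$. The increments of the derivatives of order $\ell$ are therefore at most a constant times

$$c\min\{\delta^{r-\ell},\ \delta^{r-\ell-1}\|x-y\|\}\le c\|x-y\|^{r-\ell}.$$

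Thus $f\in\Lambda^r$ if $c=c(N,r)$ is small. The restriction of (1) to $Z$ is an $M$-term array, so it differs from $f$ by at least $c\delta^r$ at some point of $Z$. This proves (d).

Part (c) is (d) applied to the set $\mathbb K^\delta$ with $Z=\delta E_\delta$. □

We now apply the theorem, keeping the same assumption on $g$. All estimates in the three corollaries hold on $\mathbb K$ itself, and the implied constants may depend on $\mathbb K$ and $r$. We say that $\mathbb K$ has *dimension at most $d$* if it can be covered by $O(\delta^{-d})$ cubes of side $\delta$ as $\delta\to0$.

**Corollary 1.** *Let $0<d\le N$. If $\mathbb K$ has dimension at most $d$, then*

$$e_M(\Lambda^r,\mathbb K)=O\big(M^{-\frac{rN}{(N-1)d}}\big).$$

*For every such $d$, this is the exact order on some set of dimension at most $d$.*

*Proof.* We have $|E_\delta|=O(\delta^{-d})$, so $D_\delta(\mathbb K)=O(\delta^{-d(N-1)/N})$ by Lemma 3(ii). Theorem 1(b) gives the upper bound.

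For sharpness, let $\tau=2^{-N/d}\le1/2$. Let $\mathbb K_d$ be the $N$-th Cartesian power of the attractor of the maps $t\mapsto\tau t$ and $t\mapsto\tau t+1-\tau$. At level $l$ it is covered by $2^{lN}=\tau^{-ld}$ cubes of side $\tau^l$. Their lower corners form a $\tau^l$-separated product grid $Z_l\subset\mathbb K_d$ with $D(Z_l)=2^{l(N-1)}$. Apply Theorem 1(d) with the least $l$ for which $cD(Z_l)\ge M$. □

**Corollary 2.** (i) *Let $\mathbb K$ be a finite union of compact Lipschitz graphs, each over a subset of a $d$-dimensional coordinate subspace. (Every compact $d$-dimensional $C^1$ submanifold is such a set.) If $d=1$, then the functions (1) are dense in $C(\mathbb K)$ for some fixed $M$. If $d\ge2$, then $e_M(\Lambda^r,\mathbb K)=O(M^{-r/(d-1)})$.*

(ii) *On the Euclidean unit sphere in $\mathbb R^N$, $N\ge3$, the exact order is $M^{-r/(N-2)}$.*

(iii) *On a finite union of convex polytopes, some fixed $M$ gives density if and only if all the polytopes have dimension at most one.*

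*Proof.* (i) Consider one graph, over the coordinates in a set $S$. For $i\in E_\delta$, the subvector $i_S$ determines $i$ up to $O(1)$ choices. So for $n\in S$, each slice $\{i_n=t\}$ has $O(\delta^{1-d})$ points. By Lemma 3(iii), $D_\delta(\mathbb K)=O(\delta^{1-d})$ for the union as well. Apply Theorem 1(a) and (b).

(ii) The points $(\sqrt{i_n/k})_{n\le N}$, with nonnegative integers $i_n$ summing to $k$, form a $1/(2k)$-separated subset $Z$ of the sphere. It has $\binom{k+N-1}{N-1}$ points, and $|\pi_nZ|=k+1$. By Lemma 3(i), $D(Z)$ is at least a constant times $k^{N-2}$. Theorem 1(d) now gives a lower bound matching (i).

(iii) Sufficiency follows from (i). Conversely, suppose that $\mathbb K$ contains a planar disc with center $x^0$. For each $n$, choose a nonzero vector $v_n$ parallel to the disc whose $n$-th coordinate is zero. For any $k$ and small enough $\eta>0$, the set

$$Z=\Big\{x^0+\eta\sum_nt_nv_n:\ t_n\in\{1,\dots,k\}\Big\}$$

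lies in $\mathbb K$. Varying $t_n$ shows that each slice in direction $n$ has at least $k$ points. Since $k$ is arbitrary, Theorem 1(d) excludes every fixed $M$. □

For self-similar sets the exponent is given by an entropy. Let $b\ge2$ be an integer and let $\emptyset\ne A\subset\{0,\dots,b-1\}^N$. Define the *sponge* $\mathbb K_A$ and the number $h$ by

$$\mathbb K_A=\Big\{\sum_{t\ge1}b^{-t}z^t:z^t\in A\Big\},\qquad h=\max_X\ \min_{1\le n\le N}H(X\mid X_n).$$

Here $z^1,z^2,\dots$ is a sequence of digit vectors, $X=(X_1,\dots,X_N)$ ranges over the $A$-valued random vectors, and $H$ is Shannon entropy to base $b$.

**Corollary 3.** *If $h=0$, then the functions (1) with $M=N2^N$ are dense in $C(\mathbb K_A)$. If $h>0$, then $e_M(\Lambda^r,\mathbb K_A)=M^{-r/h+o(1)}$.*

*Proof.* Identify $A^l$ with $G_l=\{\sum_{t\le l}b^{l-t}z^t:z^t\in A\}\subset\mathbb Z^N$, and let $\delta=b^{-l}$. Since $\mathbb K_A=\delta(G_l+\mathbb K_A)$, the sponge contains a translate of $\delta G_l$, and $E_\delta\subset G_l+\{0,1\}^N$. By Lemma 3(iii) and Theorem 1, it suffices to show that

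$$b^{l(h-o(1))}\le D(G_l)\le b^{lh}.\tag{6}$$

Suppose that all slices of $F\subset A^l$ have at least $D$ points. Let $Y=(Y^1,\dots,Y^l)$ be uniform on $F$, and let $J$ be independent of $Y$ and uniform on $\{1,\dots,l\}$. Entropy is subadditive and does not increase under conditioning. So for every $n$,

$$\log_bD\le H(Y\mid Y_n^1,\dots,Y_n^l)\le\sum_tH(Y^t\mid Y^t_n)\le lH(Y^J\mid Y^J_n).$$

Taking the minimum over $n$ proves the upper bound in (6).

For the lower bound we use the method of types. Let $X$ attain $h$. Let $F\subset A^l$ consist of all words with prescribed letter frequencies, chosen to converge to the law of $X$ as $l\to\infty$. Permutations of the positions act transitively on $F$, so every slice in direction $n$ has $|F|/|\pi_nF|$ points. By Stirling's formula, this ratio of multinomial coefficients is $b^{l(H(X)-H(X_n)+o(1))}\ge b^{l(h-o(1))}$. □

For the Sierpiński triangle, $b=2$ and $A=\{(0,0),(1,0),(0,1)\}$. By concavity and symmetry we may take the law of $X$ to be $(1-2t,t,t)$. With $p=t/(1-t)$ this gives

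$$h=\max_{0\le p\le1}\frac{-p\log_2p-(1-p)\log_2(1-p)}{1+p}=\log_2\frac{1+\sqrt5}2.$$

*Remark 1.* The neighborhood in Theorem 1(c) cannot be omitted for general $\mathbb K$. On the graph of a continuous function of one variable, $M=1$ gives density. Yet if the graph has box dimension greater than one, then $D_\delta(\mathbb K)$ is unbounded by Lemma 3(i). Thus (b) and (c) determine the cost of approximation that tolerates input errors of size $\delta$, while (d) gives lower bounds for exact inputs.

## 3 Approximation Capability of SPSNN with $M$ Product Units

An **SPSNN** with $M$ product units computes

$$\sum_{m=1}^{M}\prod_{j=1}^{J_m}\sum_{n=1}^{N}\sum_{k=1}^{K_n}c_{mjnk}\,g(a_{jnk}x_n+\theta_{jnk}).\tag{7}$$

Call a family *universal* if it is dense in $C(\mathbb K)$ for every compact $\mathbb K\subset\mathbb R^N$. By Corollary 2(iii), no fixed $M$ makes **SOPNN** universal. For **SPSNN**, the next result strengthens [12, Theorem 2] by showing that only the numbers $J_m$ need to grow.

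**Theorem 2.** *Let $g\in C(\mathbb R)$.*

(a) *The family (7) with $M=2$ and all $K_n=2$ is universal if and only if $g$ is not constant.*

(b) *The functions $P+c_0$, where $c_0\in\mathbb R$ and $P$ has the form (7) with $M=1$ and all $K_n=3$, form a universal family if and only if $g$ is not affine.*

(c) *The family (7) with $M=1$ is never dense in $C([0,1]^N)$, even with unrestricted $K_n$.*

*Proof. Sufficiency.*

By Tietze's theorem we may work on a cube $\mathbb H=[-R,R]^N$. Let $\mathcal L_K$ be the set of factors

$$c_0+\sum_{n=1}^N\sum_{k=1}^{K-1}c_{nk}\,g(a_{nk}x_n+\theta_{nk}).$$

Since $g\not\equiv0$, the constant can be supplied by a $K$-th neuron with $a=0$. Any sum of $M$ products of such factors has the form (7) with $K_n=K$. Indeed, give every factor its own index $j$, and choose the coefficients so that position $j$ equals $1$ in the products where that factor does not occur.

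*Part (a).* Let $\mathcal T$ be the set of $f\in C(\mathbb H)$ for which there are products $P_\varepsilon,Q_\varepsilon$ of factors from $\mathcal L_2$ such that, uniformly as $\varepsilon\to0^+$,

$$P_\varepsilon\to1,\qquad Q_\varepsilon\to1,\qquad(P_\varepsilon-Q_\varepsilon)/\varepsilon\to f.$$

Each element of $\mathcal T$ is a limit of networks with $M=2$ and $K_n=2$. The identity $PP'-QQ'=(P-Q)P'+Q(P'-Q')$ shows that $\mathcal T$ is closed under addition. Rescaling $\varepsilon$ and exchanging $P$ with $Q$ show that it is a linear space.

Take one neuron $g(a_nx_n+\theta_n)$ for each input. Let $u_1,\dots,u_k$ list these neurons, the $n$-th repeated $k_n\ge1$ times. For $S\subset\{1,\dots,k\}$ put $u_S=\sum_{j\in S}u_j$. By inclusion–exclusion, $\sum_S(-1)^{k-|S|}u_S^p$ is zero for $p<k$ and equals $k!\,u_1\cdots u_k$ for $p=k$. Therefore

$$\sum_S(-1)^{k-|S|}\log(1+\varepsilon^{1/k}u_S)=(-1)^{k-1}(k-1)!\,\varepsilon\,u_1\cdots u_k+o(\varepsilon).\tag{8}$$

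Each $1+\varepsilon^{1/k}u_S$ belongs to $\mathcal L_2$. Let $P_\varepsilon$ be the product of these factors with $k-|S|$ even, and let $Q_\varepsilon$ be the product of the others. Then (8) shows that

$$\prod_ng(a_nx_n+\theta_n)^{k_n}\in\mathcal T.$$

The functions $g(at+\theta)^k$, $k\ge1$, span a dense subspace of $C[-R,R]$. For non-polynomial $g$ this follows from Lemma 1. If $g$ has degree $p\ge1$, it holds because the translates of $g^k$ span all polynomials of degree at most $kp$. Hence the closure of $\mathcal T$ contains every monomial, and so equals $C(\mathbb H)$. This argument is also valid for a single input.

*Part (b).* Let $\mathcal G$ be the closure in $C(\mathbb H)$ of the finite sums $\sum_j\log L_j$, where each $L_j\in\mathcal L_3$ is positive on $\mathbb H$. It is an additive semigroup containing the constants. It suffices to prove that $\mathcal G=C(\mathbb H)$. Indeed, for any $f$ we can then choose $c_0<\min f$ and approximate $\log(f-c_0)$.

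As in the theory of Lie semigroups [7], consider

$$W=\{f:tf\in\mathcal G\text{ for all }t\ge0\},\qquad V=W\cap(-W).$$

Then $W$ is a closed convex cone, and $V\subset\mathcal G$ is a closed linear space containing the constants. For $k\ge1$ we have the implication

$$G_\varepsilon\in\mathcal G,\quad v_\varepsilon\in V,\quad\varepsilon^{-k}(G_\varepsilon-v_\varepsilon)\to f\quad\Longrightarrow\quad f\in W,\tag{9}$$

because $\lfloor t\varepsilon^{-k}\rfloor(G_\varepsilon-v_\varepsilon)$ lies in $\mathcal G$ and tends to $tf$.

Suppose first that $g$ is not a polynomial. We show by induction on $k$ that $V$ contains every continuous function of any $k$ inputs. This holds for $k=0$. Let $|S|=k\ge1$, let $u_n=c_ng(a_nx_n+\theta_n)$, and put $u=\sum_{n\in S}u_n$. By the induction hypothesis, $V$ contains $u^p$ for $p<k$, and it also contains $u^k-k!\prod_{n\in S}u_n$. Applying (9) to $\log(1+\varepsilon u)$ gives $(-1)^{k-1}\prod_{n\in S}u_n\in W$. Changing the sign of one $c_n$ shows that this product lies in $V$. Lemma 1 and the Weierstrass theorem complete the induction.

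Suppose next that $g$ is a polynomial of degree at least two. Choose $\theta$ with $g'(\theta)g''(\theta)\ne0$. As $a\to0$,

$$\frac{g(\theta+at)-g(\theta-at)}{2ag'(\theta)}\to t,\qquad\frac{g(\theta+at)+g(\theta-at)-2g(\theta)}{a^2g''(\theta)}\to t^2$$

uniformly on $[-R,R]$. So the closure of $\mathcal L_3$ contains every function

$$L(x)=1+\sum_n(\alpha_nx_n+\beta_nx_n^2),\tag{10}$$

and $\log L(\varepsilon x)\in\mathcal G$ for small $\varepsilon$. Write $[L]_\gamma$ for the coefficient of $x^\gamma$ in the Taylor series of $\log L$ at $0$.

Assume inductively that $V$ contains all polynomials of degree less than $k$, where $k\ge1$. By (9), $W$ contains $\sum_{|\gamma|=k}[L]_\gamma x^\gamma$ for every $L$ in (10). Suppose that $W$ does not contain all homogeneous polynomials of degree $k$. By separation in this finite-dimensional space, there are numbers $\lambda_\gamma$, not all zero, with

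$$\sum_{|\gamma|=k}\lambda_\gamma[L]_\gamma\ge0\quad\text{for all }L\text{ in (10)}.$$

Put $w_n=(k+1)^n$. The substitution $x_n\mapsto t^{w_n}x_n$ preserves the family (10) and multiplies $[L]_\gamma$ by $t^{w\cdot\gamma}$. The exponents $w\cdot\gamma$ are distinct. Take the $\gamma$ with $\lambda_\gamma\ne0$ that has the largest exponent. Letting $t\to\infty$ gives

$$\lambda_\gamma[L]_\gamma\ge0\quad\text{for all }L\text{ in (10)}.\tag{11}$$

Relabel the inputs so that $\gamma_1\ge1$, put $j=k-\gamma_1$, and take

$$L_\tau=1-2\tau x_1+x_1^2+x_2+\dots+x_N.$$

Up to a nonzero factor independent of $\tau$, the number $[L_\tau]_\gamma$ is the coefficient of $x_1^{\gamma_1}$ in $(1-2\tau x_1+x_1^2)^{-j}$ if $j\ge1$, and in $\log(1-2\tau x_1+x_1^2)$ if $j=0$. By the classical generating functions [17, §4.7], it is a nonzero multiple of a Gegenbauer or Chebyshev polynomial in $\tau$ of degree $\gamma_1\ge1$. Such a polynomial is orthogonal to the constants for a positive weight on $(-1,1)$, so it takes both signs. This contradicts (11).

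Thus $W$, and hence $V$, contains all homogeneous polynomials of degree $k$. By induction $V$ contains all polynomials, so $\mathcal G=C(\mathbb H)$.

*Necessity.*

For (a), a constant $g$ produces only constant functions.

For (b), let $g$ be affine. On the $x_1$-axis, $P$ is a product of affine functions, so $\log|P|$ is concave on every interval free of zeros. Let $f$ be the piecewise linear function of $x_1$ with values $3,2,3,-3,-2,-3$ at $0,\frac15,\dots,1$. Suppose that $|P+c_0-f|<\frac12$ on this segment. If $c_0\le0$, then $P$ has no zero on $[0,\frac25]$, and $|P|$ is smaller at the midpoint than at both ends. If $c_0>0$, the same holds on $[\frac35,1]$. Either case contradicts concavity.

For (c), fixing the other inputs reduces the problem to $N=2$. Let $\Gamma$ be the segment from $(\frac13,\frac13)$ to $(\frac23,\frac23)$. Let $\Gamma'$ be the boundary of the unit square together with the segments from $(0,1)$ to $(\frac13,\frac23)$ and from $(1,0)$ to $(\frac23,\frac13)$. These are disjoint connected compact sets. Choose a continuous $f$ equal to $1$ on $\Gamma$ and to $-1$ on $\Gamma'$.

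If a single product $P$ satisfies $|P-f|<1$, then each factor $L$ has a constant nonzero sign on $\Gamma$ and a constant nonzero sign on $\Gamma'$. Since $L$ is a sum of univariate functions,

$$L(\tfrac13,\tfrac13)+L(\tfrac23,\tfrac23)=L(\tfrac13,\tfrac23)+L(\tfrac23,\tfrac13).$$

So the two signs agree. Then $P$ has the same sign on $\Gamma$ and $\Gamma'$, a contradiction. □

A factor of an **SOPNN** reads one input, while a factor of an **SPSNN** reads all $N$. Our last result covers the range between them. Let $e_M^{(s)}$ be defined like $e_M$, using the networks (7) in which each factor depends on at most $s$ inputs.

**Theorem 3.** *Let $g\in C(\mathbb R)$ be nonconstant, $1\le s<N$ and $0<d\le N$. If $\mathbb K$ has dimension at most $d$, then*

$$e_M^{(s)}(\Lambda^r,\mathbb K)=O\big(M^{-\frac{rN}{(N-s)d}}\big),$$

*even with all $K_n=2$. This is the exact order on the set $\mathbb K_d$ from the proof of Corollary 1.*

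*Proof. Sufficiency.*

Let $S$ range over the $B=\binom Ns$ sets of $s$ inputs. Let $f\in\Lambda^r$, and take $q$, $\phi$ and $E'$ from the proof of Theorem 1(b). Embed $E'$ in $\prod_S\mathbb Z^S$ by $i\mapsto(i_S)_S$.

Shearer's inequality [5] gives $|F|^{Bs/N}\le\prod_S|\pi_SF|$ for every finite $F\subset\mathbb Z^N$. Together with (2), this bounds the degeneracy $D$ of the embedded set:

$$D\le|E'|^{1-s/N}=O(\delta^{-d(N-s)/N}).$$

By Lemma 4(i) there is an array $T_i=\sum_{m\le D}\prod_Su_{mS}(i_S)$ within $\delta^r$ of $f(\delta i)$ on $E'$. Extend each $u_{mS}$ continuously to $\mathbb R^S$. By (4), the function $Q=\sum_{i\in\mathbb Z^N}T_i\Phi_i$ is within $O(\delta^r)$ of $f$ on $\mathbb K$.

For a residue $\rho$ modulo $q+2$, the intervals $[j-q,j+1]$ with $j\equiv\rho$ are disjoint. Choose a continuous $\chi_\rho$ equal to $j$ on each such interval, and put $\varphi_\rho(t)=\sum_{j\equiv\rho}\phi(t-j)$. Writing $y=x/\delta$, we have

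$$Q(x)=\sum_{\rho_1,\dots,\rho_N}\ \sum_{m\le D}\ \prod_n\varphi_{\rho_n}(y_n)\prod_Su_{mS}\big((\chi_{\rho_n}(y_n))_{n\in S}\big).$$

Absorb each $\varphi_{\rho_n}$ into a factor whose set $S$ contains $n$. Every summand is then a product of $B$ continuous functions of $s$ inputs each. By the proof of Theorem 2(a), each of these functions is a uniform limit of differences of two products of $\mathcal L_2$ factors in the same inputs. Multiplying out shows that $2^B(q+2)^ND$ product units approximate $Q$ arbitrarily well. This gives the stated rate.

*Necessity.*

Grouping the factors by their inputs writes each product unit as $\prod_Su_S(x_S)$. Hence the restriction of a network to the grid $Z_l\subset\mathbb K_d$ is an $M$-term array on the image of $Z_l$ under $z\mapsto(z_S)_S$. Every slice of this image has $2^{l(N-s)}$ points.

Take the least $l$ for which Lemma 4(ii) applies. Then $2^l=O(M^{1/(N-s)})$. The function (5) with $\delta=2^{-lN/d}$ has error at least $c\delta^r$, which is the required lower bound. □

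*Remark 2.* Theorem 2(b) reflects the use of real weights. Over $\mathbb C$, the polynomial $1+\varepsilon t^k$ splits into affine factors, which is the mechanism behind [8]. Over $\mathbb R$, one product of affine factors plus a constant is not universal, but any non-affine continuous activation function makes it so.

## 4 Conclusion

For every continuous non-polynomial activation function and every compact set, $D_\delta(\mathbb K)$ product units allow an **SOPNN** to approach the accuracy $\omega(f,2\delta)$. Up to constants, this number is necessary and sufficient for accuracy $\delta^r$ on the Hölder ball over $\mathbb K^\delta$. This yields the optimal rate under a dimension bound, the exact order on the sphere, and the exact exponent on sponges. It also identifies the polyhedra and sponges on which a fixed number of units gives density.

For **SPSNN**, the least universal number of product units is two for every nonconstant continuous activation function. One of the two can be a constant exactly when the activation function is not affine.

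We have not bounded the weights, the numbers $K_n$ in (1), or the numbers $J_m$ in (7). We also leave open whether the rate in Corollary 2(i) is exact on every smooth manifold.
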